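# Rounds vs Queries in Noisy Quantum Computation: Two Rounds Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal and Saks proved that a noisy decision tree needs $\Omega(\log^* n)$ rounds to compute OR with $O(n)$ queries, and asked for the trade-off between rounds and queries for an arbitrary boolean function. We settle this question for quantum algorithms. With two rounds and $O(n)$ noisy queries a quantum algorithm can recover all $n$ input bits, while one round requires $\Omega(n\log n)$ queries even for OR. More generally, every parallel query algorithm can be made to tolerate noise at the cost of a constant factor in both rounds and queries. It follows that the parallel adversary bound characterizes the noisy trade-off of every boolean function. The same method gives constant-round algorithms of linear cost for selection with noisy comparisons and, in entanglement-assisted communication, for $n$ instances of equality.

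## 1 Introduction

The usual way to cope with an unreliable answer is to ask again and take a majority. If $n$ answers must all be correct, this costs a factor of $\log n$. Much of the work on noisy computation concerns when this factor can be avoided, both classically [6, 8, 14] and with quantum queries [3, 5, 10]. Algorithms that avoid it typically find the doubtful answers and spend more queries on them, and this takes rounds. In this paper we show that a quantum algorithm can avoid the factor without the extra rounds.

### 1.1 Noisy Boolean Queries

In a noisy decision tree, each query to a bit $x_i$ is answered incorrectly with probability at most $\varepsilon<1/2$. Feige et al. [6] showed that PARITY and MAJORITY need $\Omega(n\log n)$ queries, while OR needs only $O(n)$. Newman [14] computed OR with $O(n)$ queries in $O(\log^* n)$ rounds, and asked whether $O(1)$ rounds suffice. Goyal and Saks [7] proved that they do not: $r$ rounds require $\Omega(n\log^{(r)}n)$ queries. They left open the trade-off for a general boolean function.

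We use the quantum version of the model due to Buhrman, Newman, Röhrig and de Wolf [5]. Each bit $x_i$ is supplied by a unitary subroutine $U_i$ that errs with probability at most $\varepsilon$. A query runs a subroutine forwards or backwards. The error probabilities are unknown and may differ from bit to bit.

A basic example is a table in which row $i$ lists many noisy copies of $x_i$ [19], and $U_i$ reads a uniformly random entry of row $i$. For tables with independent errors, classical algorithms obey the lower bounds of [6, 7]. Our algorithms work whenever the fraction of errors in every row is bounded away from $1/2$. For long rows this holds with high probability under random noise and under both the static and clairvoyant adversaries described in [7].

Buhrman et al. recovered all $n$ bits with $O(n)$ queries, using a long sequence of quantum searches. Our first result is that two rounds are enough.

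**THEOREM 1.1.** *Fix $\varepsilon\in(0,1/2)$. There is a two-round quantum algorithm that makes $O(n)$ noisy queries and outputs $x_1,\dots,x_n$ with error probability $\exp(-\Omega(n/\log^4 n))$. Every one-round quantum algorithm for OR makes $\Omega(n\log n)$ noisy queries.*

So for quantum algorithms Newman's question has a positive answer, for every function and with the least possible number of rounds. Our second result also covers algorithms that make far fewer than $n$ queries.

**THEOREM 1.2.** *Fix $\varepsilon\in(0,1/2)$ and $\delta>0$. For every noise-free algorithm, classical or quantum, with $r$ rounds and $Q$ queries, there is a quantum algorithm with $O(r)$ rounds and $O(Q)$ noisy queries whose output distribution on every input is within total variation distance $\delta$ of the original.*

For a possibly partial boolean function $f$, let
$$\mathrm{ADV}^{w\parallel}(f)=\max_{\Gamma\neq0}\ \frac{\|\Gamma\|}{\max_{I\subseteq[n],\,|I|\le w}\|\Gamma\circ\Delta_I\|}.$$
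Here $\Gamma$ ranges over real matrices indexed by $f^{-1}(0)\times f^{-1}(1)$, and $\circ$ is the entrywise product. The entry $\Delta_I[x,y]$ is 1 if $x$ and $y$ differ somewhere in $I$, and 0 otherwise. Jeffery, Magniez and de Wolf [12, Theorem 2] proved that without noise, the number of rounds of $w$ quantum queries needed to compute $f$ is $\Theta(\mathrm{ADV}^{w\parallel}(f))$. Combined with Theorem 1.2, this answers the quantum form of the question of Goyal and Saks.

**COROLLARY 1.3.** *For every nonconstant, possibly partial, boolean function $f$ and every $w\ge1$, the number of rounds of $w$ noisy quantum queries needed to compute $f$ is $\Theta(\mathrm{ADV}^{w\parallel}(f))$. The constants depend only on $\varepsilon$.*

When rounds are not counted, constant overhead was already known. Høyer, Mosca and de Wolf [10] obtained it for OR. In general it comes from the tightness of the adversary bound [16] and from the *purifiers* of Belovs [1], developed further by Belovs, Jeffery and Yolcu [3] and by Belovs and Jeffery [2]. These constructions are sequential. The purifier of [2], for instance, is a quantum walk on a line whose length grows with the required accuracy.

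If the error probability of each subroutine is known *exactly*, amplitude amplification removes it with $O(1)$ calls (Iwama, Raymond and Yamashita [11]). This does not apply when only an upper bound is known. In that setting, for a constant number of rounds, we know of no earlier bounds for OR or PARITY better than the classical ones.

Both theorems come from a lemma about a single bit. We query the bit $k$ times in parallel, with $k$ in superposition, and undo the queries in the second round. Almost all the amplitude is on constant $k$. A branch with large $k$ sees enough samples to work out how the cheaper branches err, and it prepares a state that corrects their error by interference. The error becomes as small as we like while the mean of $k$ stays bounded. For one bit this saves nothing in the worst case. For $n$ bits the sum of the $k$'s concentrates, so $O(n)$ queries serve them all.

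### 1.2 Noisy Comparisons and Communication

Goyal and Saks showed that MAX with $O(n)$ noisy comparisons takes $\Theta(\log^* n)$ rounds, and asked about SELECTION. Classically the median needs $\Omega(n\log n)$ noisy comparisons, however many rounds are used [6].

**COROLLARY 1.4.** *A quantum algorithm can select the element of any given rank among $n$ elements with $O(n)$ noisy comparisons in $O(1)$ rounds.*

The iterated logarithm also appears in two-party communication. One instance of equality can be solved with a single message of $O(1)$ bits using public coins. Yet Sağlam and Tardos [18] proved that even the OR of $n$ instances needs $\Omega(n\log^{(r)}n)$ bits in $r$ rounds. This loss also disappears for quantum protocols.

**THEOREM 1.5.** *Suppose a boolean function has a quantum protocol with prior entanglement that uses $t$ messages and $q\ge1$ qubits, and in which Alice outputs the answer with error at most $1/3$. Then $n$ instances have such a protocol with $2t+4$ messages and $O(nq)$ qubits, in which all $n$ answers are correct with probability at least $0.99$.*

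Section 2 defines the model. Section 3 proves the single-bit lemma, and Section 4 derives the results of Section 1.1 from it. Section 5 treats comparisons and communication, and Section 6 lists open problems.

## 2 Preliminaries

Fix $\varepsilon\in(0,1/2)$ and put $\gamma=1/2-\varepsilon$. Asymptotic notation may hide factors depending on $\varepsilon$. We write $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and $\log^{(r)}$ is the $r$-fold iterated logarithm.

**DEFINITION 2.1.** *A noisy input for $x\in\{0,1\}^n$ is a list of unitaries $U_1,\dots,U_n$ on $m$ qubits such that measuring the first qubit of $U_i|0\rangle$ gives $x_i$ with probability at least $1-\varepsilon$. We put $U_0=I$ and $x_0=0$.*

A *slot* consists of an index $i\in\{0,\dots,n\}$, a direction $d=\pm1$, and an $m$-qubit content. A query applies $U_i^{d}$ to the content. A *round of width $w$* queries $w$ slots at once.

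We call a unitary *fixed* if it does not depend on the input. An algorithm starts in a fixed state, alternates fixed unitaries with rounds, and ends with a measurement. Its number of queries is the sum of the widths, so this is a worst-case measure. It computes $f$ if it outputs $f(x)$ with probability at least $2/3$ on every noisy input for $x$. The algorithm is told $m$, and its bounds must hold for every $m$. The noise-free model is the case where $m=1$ and $U_i$ adds $x_i$ to the qubit.

Suppose the value of a control register specifies at most $w$ disjoint $m$-qubit registers, with an index and a direction for each. These calls can be made in one round of width $w$. Controlled on that value, we swap the registers into slots and write in their indices and directions, leaving index 0 in the unused slots. After the round we undo these operations. We call this *routing*. It works coherently when the control register is in superposition.

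We use two standard facts.

- If two unit vectors are at distance $\zeta$, any measurement of them gives distributions within total variation distance $\zeta$.
- (Hoeffding [9].) Draw $k$ bits, either independently with mean at most $\tau$, or without replacement from a population with mean at most $\tau$. Their average exceeds $\tau+\Delta$ with probability at most $e^{-2k\Delta^2}$.

## 3 The error cancellation lemma

Throughout this section $U$ is a subroutine for a single bit $x$. For $j\ge0$ define
$$k_0=\lceil 324/\gamma^2\rceil,\qquad k_j=2^jk_0,\qquad \tau_j=\varepsilon+\frac{\gamma}{j+2},\qquad \eta_j=\exp\Big(-\frac{\gamma^2k_j}{(j+2)^4}\Big).$$
Since $2^j/(j+2)^4\ge1/81$ for all integers $j\ge0$, we have $\eta_j\le e^{-4}$.

**LEMMA 3.1.** *(Error cancellation) There is an integer $C$, depending only on $\varepsilon$, such that for every $J\ge1$ there are a distribution $\pi$ on $\{0,\dots,J\}$ and a unitary procedure $B$ with the following properties.*

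*(i) $B$ prepares a level register in the state $\sum_j\sqrt{\pi_j}|j\rangle$. Controlled on level $j$, it makes $k_j$ parallel calls to $U$, applies a fixed unitary, and makes $k_j$ parallel calls to $U^{-1}$. It ends with a fixed unitary on all the registers.*

*(ii) The answer qubit of $B$ equals $x$ with probability at least $1-\eta_J$.*

*(iii) If $L$ has distribution $\pi$ and $\lambda=\gamma^2/(4(J+2)^4)$, then $\mathbb E\,k_L\le\mathbb E\,k_L^2\le C$ and $\mathbb E\,e^{\lambda k_L}\le e^{C\lambda}$.*

Two ingredients of the proof have precedents. Weighting the right and wrong parts of a state by reciprocal factors is familiar from dual adversary solutions and purifiers [1, 3]. Passing between sample sizes $k$ and $2k$ by subsampling is used in the Bernoulli factories of Nacu and Peres [13].

*Proof.* Put $p_0=1$, and $p_j=2\sqrt{\eta_j}<1/2$ for $j\ge1$. Define
$$Z_j=\prod_{l=j+1}^J(1-p_l),\qquad \pi_j=p_jZ_j .$$
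Then $Z_{j-1}=(1-p_j)Z_j$, so $\pi_0+\dots+\pi_j=Z_j$. Since $Z_J=1$, $\pi$ is a distribution.

**Moments.** For $j\le J$ we have $e^{\lambda k_j}\le\eta_j^{-1/4}$ and $\pi_j\le p_j$. Hence
$$\mathbb E\big[k_L^2e^{\lambda k_L}\big]\le k_0^2\eta_0^{-1/4}+\sum_{j\ge1}2k_j^2\eta_j^{1/4}.$$
The series converges. Let $C$ be an integer at least as large as the right side. Then (iii) follows, using $e^y\le1+ye^y$ for the last inequality.

**The target vectors.** We use an answer qubit $A$ and, for each $j\in[J]$, two registers $S_j$ and $F_j$. The basis of $S_j$ is the set of permutations of $[k_j]$, and the basis of $F_j$ is $\{0,1,2\}$. Let $H_j$ be the space of $A,S_1,F_1,\dots,S_j,F_j$.

Call $s\in\{0,1\}^{k_j}$ *$b$-typical* if at most a fraction $\tau_j$ of its entries differ from $b$. As $\tau_j<1/2$, a string is $b$-typical for at most one $b$. For each $s\in\{0,1\}^{k_j}$ we define unit vectors $g_j(s),\psi_j(s)\in H_j$, independent of $U$, such that
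$$\text{if $s$ is $b$-typical, then the qubit $A$ of $\psi_j(s)$ equals $b$ with certainty.}\tag{1}$$

Let $g_0(s)=\psi_0(s)$ be $|1\rangle$ if $s$ is 1-typical, and $|0\rangle$ otherwise. For $j\ge1$, first run the previous level on a random half of $s$:
$$\phi_j(s)=\frac1{\sqrt{k_j!}}\sum_\sigma\psi_{j-1}\big(s_{\sigma(1)},\dots,s_{\sigma(k_{j-1})}\big)\otimes|\sigma\rangle_{S_j}.$$

Suppose $s$ is $b$-typical. Write $\phi_j(s)=u+v$, where $A=b$ in $u$ and $A\ne b$ in $v$. By (1) for $j-1$, the quantity $\|v\|^2$ is at most the probability that a random half of $s$ is not $b$-typical. Since $\tau_{j-1}-\tau_j\ge\gamma/(j+2)^2$ and $2k_{j-1}=k_j$, Hoeffding's inequality gives $\|v\|^2\le\eta_j$.

Put $a=\eta_j^{1/4}$ and
$$g_j(s)=\sqrt{\frac{1-p_j}{p_j}}\,\big(au-a^{-1}v\big)\otimes|1\rangle_{F_j}+u'\otimes|2\rangle_{F_j}.$$
The first term has squared norm at most $\frac{1-p_j}{p_j}(a^2+\eta_j/a^2)=1-p_j$. We may therefore choose a vector $u'$ with $A=b$ that makes $g_j(s)$ a unit vector. If $s$ is neither 0-typical nor 1-typical, let $g_j(s)$ be any unit vector with $F_j=2$. In all cases $F_j\neq0$ in $g_j(s)$.

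Let $P$ be the projector in $F_j$ onto the line spanned by $|0\rangle-a^{-1}|1\rangle$. Let $T_j=X\otimes P+I\otimes(I-P)$, where $X$ flips $A$. Define
$$\psi_j(s)=T_j\Big(\sqrt{1-p_j}\;\phi_j(s)\otimes|0\rangle_{F_j}+\sqrt{p_j}\;g_j(s)\Big).\tag{2}$$
This is a unit vector, because the two terms are orthogonal. For $b$-typical $s$, the vector in parentheses equals
$$\sqrt{1-p_j}\,\Big[u\otimes\big(|0\rangle+a|1\rangle\big)+v\otimes\big(|0\rangle-a^{-1}|1\rangle\big)\Big]+\sqrt{p_j}\;u'\otimes|2\rangle .$$
Both $|0\rangle+a|1\rangle$ and $|2\rangle$ are orthogonal to $|0\rangle-a^{-1}|1\rangle$. So $T_j$ flips $A$ in the term containing $v$ and leaves the other terms alone. This proves (1).

**The procedure.** Besides the registers above, $B$ has a level register $\Lambda$ and $k_J$ registers of $m$ qubits each, which we call *copies*.

1. Prepare $\Lambda$ in the state $\sum_j\sqrt{\pi_j}|j\rangle$ and each $S_j$ in uniform superposition. All other registers start in $|0\rangle$.
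2. If $\Lambda=j$, apply $U$ to each of the first $k_j$ copies.
3. If $\Lambda=j$ and the first qubits of these copies read $s$, apply a unitary on $H_j$ that takes its initial state to $g_j(s)$.
4. If $\Lambda=j$, apply $U^{-1}$ to each of the first $k_j$ copies.
5. For $j=1,\dots,J$: if $\Lambda<j$ and $S_j=\sigma$, permute the first $k_j$ copies by moving copy $l$ to position $\sigma(l)$.
6. For $j=1,\dots,J$: if $F_j=0$, exchange the values $j-1$ and $j$ of $\Lambda$. Then, if $\Lambda=j$, apply $T_j$.

Every condition here is a coherent control, and nothing is measured. Property (i) is clear.

**Correctness.** Let $\Pi_b$ project the first qubit of a copy onto $b$, and put $\beta_b=U^{-1}\Pi_bU|0\rangle$. Then
$$\beta_0+\beta_1=|0\rangle,\qquad \langle\beta_0,\beta_1\rangle=0,\qquad\|\beta_{1-x}\|^2\le\varepsilon.\tag{3}$$
For a string $s$, let $\beta_s=\bigotimes_l\beta_{s_l}$. For a vector-valued function $h$ on $\{0,1\}^k$, write
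$$\Phi(h)=\sum_{s\in\{0,1\}^k}\beta_s\otimes h(s).$$
Here $\beta_s$ occupies the first $k$ copies, and registers that are not shown are in their initial states. After step 4 the state is $\sum_j\sqrt{\pi_j}\,|j\rangle\Phi(g_j)$.

Iteration $j$ of step 5 commutes with each iteration $l<j$ of step 6. Indeed, the latter acts only on $\Lambda$, $A$ and $F_l$, and preserves the condition $\Lambda<j$. We may thus analyze the two steps in stages, where stage $j$ is iteration $j$ of step 5 followed by iteration $j$ of step 6. We claim that the state after stage $j$ is
$$\sqrt{Z_j}\,|j\rangle\Phi(\psi_j)+\sum_{l>j}\sqrt{\pi_l}\,|l\rangle\Phi(g_l).\tag{4}$$

This holds for $j=0$. Assume it for $j-1$. Stage $j$ does not affect the terms with $\Lambda>j$.

In the term with $\Lambda=j-1$, the copies $k_{j-1}+1,\dots,k_j$ are still in the state $|0\rangle=\beta_0+\beta_1$. Although they have never been queried, we can therefore write
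$$\Phi(\psi_{j-1})=\sum_{t\in\{0,1\}^{k_j}}\beta_t\otimes\psi_{j-1}(t_1,\dots,t_{k_{j-1}}).$$
The permutation $\sigma$ takes $\beta_t$ to $\beta_s$, where $s_{\sigma(l)}=t_l$. As $S_j$ is in uniform superposition, step 5 turns $\Phi(\psi_{j-1})$ into $\Phi(\phi_j)$.

This term has $F_j=0$, and the term with $\Lambda=j$ has $F_j\ne0$. After the exchange in step 6 both have $\Lambda=j$, and their sum is
$$\sqrt{Z_j}\,|j\rangle\,\Phi\Big(\sqrt{1-p_j}\,\phi_j\otimes|0\rangle+\sqrt{p_j}\,g_j\Big).$$
Applying $T_j$ and using (2) gives (4).

The final state is thus $|J\rangle\Phi(\psi_J)$. By (3) the vectors $\beta_s$ are orthogonal. Their squared norms form the distribution of $k_J$ independent bits, each different from $x$ with probability at most $\varepsilon$. By (1) and Hoeffding's inequality,
$$\Pr[A\ne x]\le\Pr[s\text{ is not $x$-typical}]\le e^{-2k_J\gamma^2/(J+2)^2}\le\eta_J .$$
This proves (ii). ∎

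**REMARK 3.1.** The proof uses nothing about the initial state $|0\rangle$ of a copy except that all copies start in it. Any other unit vector on which $U$ has error at most $\varepsilon$ would do. We use this in Section 5.

## 4 Proofs of the main theorems

*Proof of Theorem 1.1.*

**Upper bound.** Take $J=\lceil\log n\rceil$ and run $n$ independent instances of $B$, one for each $U_i$. If the levels are $L_1,\dots,L_n$, then steps 2 and 4 each need $K=\sum_ik_{L_i}$ calls. Use one round of width $2Cn$ for each of these two steps. When $K\le2Cn$, route the calls into the slots. Otherwise make no calls.

During steps 2–4 the level registers act only as controls, and they have the product distribution $\pi^{\otimes n}$. By (iii),
$$\Pr[K>2Cn]\le e^{-2C\lambda n}\big(\mathbb E\,e^{\lambda k_L}\big)^n\le e^{-C\lambda n}.$$
So the state after step 4 is within distance $2e^{-C\lambda n/2}$ of the state obtained by making all the calls. The remaining steps are unitary and preserve this distance. By (ii), the probability that some answer is wrong is at most
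$$n\eta_J+2e^{-C\lambda n/2}=\exp(-\Omega(n/\log^4n)).$$
The algorithm makes $4Cn$ queries in two rounds.

**Lower bound.** We choose subroutines for which one quantum round is no better than classical sampling. Suppose a one-round algorithm computes OR with $Q\le n\log n$ queries. Take $m=\lceil2\log n\rceil+2$, and write the basis states of a content as $|b,h\rangle$, where $b$ is the first qubit. There are at least $n^2$ nonzero values of $h$.

Let $\xi$ be the state before the round. Each basis state has at most $Q$ values of $h$ in its slots. Hence some $h^*\ne0$ appears only in basis states of total squared amplitude at most $Q/n^2$. Delete these basis states from $\xi$ and renormalize. This changes every acceptance probability by $o(1)$.

Let $P(b|x_i)$ be $1-\varepsilon$ if $b=x_i$, and $\varepsilon$ otherwise. Choose independent uniformly random complex numbers $z_{i,b}$ of modulus 1, and put
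$$\varphi_i=\sum_{b\in\{0,1\}}z_{i,b}\sqrt{P(b|x_i)}\,|b,h^*\rangle .$$
Let $U_i=U_i^{-1}$ exchange $|0,0\rangle$ with $\varphi_i$ and fix their orthogonal complement. This is a noisy input for $x$. On each basis state of $\xi$, the round replaces the content $|0,0\rangle$ by $\varphi_i$ in every slot with index $i\ge1$, and changes nothing else.

For $\nu=(\nu_1,\dots,\nu_n)$, let $\xi_\nu$ be the part of $\xi$ in which exactly $\nu_i$ slots have index $i$ and content $|0,0\rangle$. Group the resulting terms by the numbers $c_{i,b}$ of slots with index $i$ and content $|b,h^*\rangle$. The state after the round is
$$\sum_c\ \prod_{i,b}\Big(z_{i,b}\sqrt{P(b|x_i)}\Big)^{c_{i,b}}\ \xi'_c ,$$
where $\xi'_c$ depends on neither $x$ nor $z$. Each resulting basis state determines the basis state it came from, so
$$\|\xi'_c\|^2=\|\xi_\nu\|^2\prod_i\binom{\nu_i}{c_{i,1}},\qquad \nu_i=c_{i,0}+c_{i,1}.$$

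Averaging over $z$ removes the cross terms between different $c$. What remains is a mixture of the fixed states $\xi'_c/\|\xi'_c\|$. The weight of $c$ is its probability in the following classical experiment: choose $\nu$ with probability $\|\xi_\nu\|^2$, query each $x_i$ exactly $\nu_i$ times with independent noise $\varepsilon$, and count the answers.

It remains to bound this experiment, by the usual second moment argument. For some fixed $\nu$ with $\sum\nu_i\le Q$, it must distinguish $x=0$ from a uniformly random unit vector $e_i$ with advantage $1/3-o(1)$. At least $0.9n$ indices have $\nu_i\le10Q/n$. Under $x=0$, the likelihood ratios of the inputs $e_i$ are independent. They have mean 1 and second moments $\kappa^{\nu_i}$, where $\kappa=(1-\varepsilon)^2/\varepsilon+\varepsilon^2/(1-\varepsilon)$. Applying Cauchy–Schwarz to their average over those indices bounds the advantage by
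$$0.1+\tfrac12\sqrt{\kappa^{10Q/n}/(0.9n)} .$$
Hence $Q=\Omega(n\log n)$. ∎

For Theorem 1.2 we cannot simply cut off each round, since an algorithm may have many narrow rounds. We let the cost average out over time instead. The tool is the conversion from Las Vegas to worst-case complexity of Belovs and Yolcu [4]. We include its short proof in the form we need.

**LEMMA 4.1.** *(Belovs and Yolcu) Consider a circuit that alternates fixed unitaries with $T$ rounds of width $W$, each applied only when a flag qubit is 1. Let $v_t$ be the part of the state with flag 1 just before round $t$. Suppose $\sum_t\|v_t\|^2\le\mu$ on every noisy input. Then for every $M$ there is an algorithm with $M$ rounds of width $W$ whose output distribution is within $2\sqrt{\mu/M}$ of the circuit's.*

*Proof.* Let $H$ be the space of the circuit, $H'\subseteq H$ the subspace with flag 1, and $\mathcal O$ the round. Let $\xi$ and $\xi^*$ be the initial and final states. Let $\mathcal K$ be the direct sum of $T$ copies of $H'$, and put $v=\bigoplus_tv_t\in\mathcal K$.

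Define a fixed unitary $G$ on $H\oplus\mathcal K$ as follows. Run the circuit on $H$, but in place of round $t$, exchange $H'$ with the $t$-th summand of $\mathcal K$. By induction on $t$,
$$G(\xi\oplus\mathcal Ov)=\xi^*\oplus v.$$

The algorithm works in $H^{\oplus M}\oplus\mathcal K$. Its $l$-th step applies $\mathcal O$ to $\mathcal K$, which takes one round by routing, and then applies $G$ to $\mathcal K$ and the $l$-th copy of $H$. The $M$ steps together map
$$(\xi\oplus\dots\oplus\xi\oplus v)/\sqrt M\quad\text{to}\quad(\xi^*\oplus\dots\oplus\xi^*\oplus v)/\sqrt M .$$
We start instead from the fixed unit vector $(\xi\oplus\dots\oplus\xi\oplus0)/\sqrt M$. The result is within $2\|v\|/\sqrt M$ of $(\xi^*\oplus\dots\oplus\xi^*\oplus0)/\sqrt M$, which is $\xi^*$ tensored with a fixed state. ∎

*Proof of Theorem 1.2.* We may assume that the given algorithm is quantum and that $r\le Q$. Put $w=\lceil Q/r\rceil$. By splitting and padding rounds, we may assume that it has $R\le2r$ rounds, each of width $w$.

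Replace each round by the following circuit. For each of the $w$ slots, run $B$ on fresh registers, using the subroutine named by the index of the slot. Add the answer qubit to the target qubit of the slot. Then run $B^{-1}$.

Call the circuit *ideal* if each addition adds the true bit $x_i$ instead of the answer qubit. The ideal addition commutes with $B$, so the ideal circuit reproduces the noise-free algorithm exactly. On a state of the ideal circuit, (ii) shows that the real and ideal additions in one round differ in norm by at most $\zeta=2\sqrt{w\eta_J}$. Hence the states of the real and ideal circuits are always within $R\zeta$ of each other.

Each original round now has four phases of calls, two in $B$ and two in $B^{-1}$. A phase needs $K=k_{L_1}+\dots+k_{L_w}\le wk_J$ calls, where $L_1,\dots,L_w$ are the current values of the level registers. Spread these calls over $k_J$ rounds of width $W=Cw$. Turn the flag on in the $t$-th of these rounds exactly when $t\le\lceil K/W\rceil$.

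In the ideal circuit the levels have distribution $\pi^{\otimes w}$ during every phase. For $B^{-1}$ this is because it retraces a forward run of $B$, with only the target qubits changed. So in the ideal circuit
$$\sum_t\|v_t\|^2=4R\;\mathbb E\lceil K/W\rceil\le8R .$$
This sum has $4Rk_J$ terms, and each changes by at most $2R\zeta$ in the real circuit. Since $k_J\sqrt{\eta_J}\to0$, we can choose $J$ so that the real sum is at most $9R$ and $R\zeta\le\delta/2$.

Now apply Lemma 4.1 with $M=\lceil144R/\delta^2\rceil$. The total error is at most $\delta$. The algorithm has $M=O(r)$ rounds and makes $MCw=O(Q)$ queries. ∎

*Proof of Corollary 1.3.* Take an optimal noise-free algorithm of width $w$, which has $\Theta(\mathrm{ADV}^{w\parallel}(f))$ rounds by [12]. Reduce its error to $1/10$ by a constant number of repetitions. The proof of Theorem 1.2, with $\delta=1/10$, gives a noisy algorithm of width $Cw$ with a constant factor more rounds. Split each round into $C$ rounds of width $w$. The lower bound follows from [12], because a noise-free input is a special noisy input. ∎

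## 5 Comparison Trees and Communication

*Proof of Corollary 1.4.* Regard the outcomes of the $\binom n2$ comparisons as the input bits, each supplied by a noisy subroutine. Reischuk [17] gave a randomized noise-free selection algorithm with $O(1)$ rounds, $O(n)$ comparisons and arbitrarily small constant error. Apply Theorem 1.2, whose overhead does not depend on the number of input bits. ∎

*Proof of Theorem 1.5.* Make the given protocol unitary, and let $U_i$ be its action on instance $i$. A copy now consists of the registers of both players for one run, and it starts in the shared state of the protocol. Alice holds its output qubit. By Remark 3.1, Lemma 3.1 applies with $\varepsilon=1/3$. Choose $J$ with $n\eta_J\le10^{-3}$.

The players run one instance of $B$ for each $i$. They store the value $\sigma$ of a register $S_j$ as $|\sigma\rangle|\sigma\rangle$, with one half on each side. The initial state of $S_j$ is then part of their prior entanglement. Alice holds $\Lambda$, $A$ and the registers $F_j$.

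Alice prepares the levels conditioned on the event $\sum_ik_{L_i}^2\le10^6Cn$. By (iii) and Markov's inequality, this event fails with probability at most $10^{-6}$. So the conditioning changes the output distribution by at most $2\cdot10^{-3}$. The players then proceed as follows.

- Alice sends Bob a copy of the levels in the computational basis. In unary this takes $O(n)$ qubits.
- They carry out step 2 for all instances in parallel. This takes $t$ messages and $O(q\sum_ik_{L_i})=O(nq)$ qubits.
- For each $i$, Bob sends his halves of $S_1,\dots,S_{L_i}$. Alice carries out step 3 and sends them back. These two messages have $O(\sum_ik_{L_i}^2)=O(n)$ qubits.
- They carry out step 4, with $t$ messages and $O(nq)$ qubits.
- They carry out step 5 without communication, each permuting their own parts of the copies.
- Bob returns his copy of the levels. Alice erases it and carries out step 6, which involves only her registers.

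Each message has a fixed length. Controlled on the levels, the sender swaps the relevant qubits into a blank buffer and the receiver swaps them out, which leaves the buffer blank again. There are $2t+4$ messages and $O(nq)$ qubits in all, and the error probability is at most $3\cdot10^{-3}$. ∎

## 6 Further Work

Corollary 1.3 concerns quantum algorithms. For classical noisy decision trees, the characterization sought by Goyal and Saks remains open. Gu, Li and Xu [8] give a general lower bound for the case of unrestricted rounds.

Our algorithms use the ability to run a subroutine backwards. They say nothing about oracles that suffer fresh decoherence on each call, for which even the speed-up for search can vanish [15]. It would be interesting to know whether OR with $O(n)$ queries needs $\Omega(\log^* n)$ rounds in such models.

We have counted only queries and rounds. We have not optimized the constants or bounded the number of other gates. We also do not know the least error achievable with two rounds and $O(n)$ queries, or the least factor by which the number of rounds must grow in Theorem 1.2.

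## References

[1] A. Belovs. Variations on quantum adversary. arXiv:1504.06943, 2015.

[2] A. Belovs, S. Jeffery. Space-efficient quantum error reduction without log factors. arXiv:2502.09249, 2025.

[3] A. Belovs, S. Jeffery, D. Yolcu. Taming quantum time complexity. arXiv:2311.15873, 2023.

[4] A. Belovs, D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

[5] H. Buhrman, I. Newman, H. Röhrig, R. de Wolf. Robust polynomials and quantum algorithms. *Theory Comput. Syst.* 40(4): 379–395, 2007.

[6] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23(5): 1001–1018, 1994.

[7] N. Goyal, M. Saks. Rounds vs queries trade-off in noisy computation. *SODA* 2005.

[8] Y. Gu, X. Li, Y. Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448, 2026.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58: 13–30, 1963.

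[10] P. Høyer, M. Mosca, R. de Wolf. Quantum search on bounded-error inputs. *ICALP* 2003.

[11] K. Iwama, R. Raymond, S. Yamashita. General bounds for quantum biased oracles. *IPSJ Journal* 46(10), 2005.

[12] S. Jeffery, F. Magniez, R. de Wolf. Optimal parallel quantum query algorithms. *ESA* 2014, 592–604. Theorem numbering as in arXiv:1309.6116.

[13] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15: 93–115, 2005.

[14] I. Newman. Computing in fault tolerance broadcast networks. *IEEE Conference on Computational Complexity* 2004, 113–122.

[15] O. Regev, L. Schiff. Impossibility of a quantum speed-up with a faulty oracle. *ICALP* 2008.

[16] B. Reichardt. Reflections for quantum query algorithms. *SODA* 2011.

[17] R. Reischuk. Probabilistic parallel algorithms for sorting and selection. *SIAM J. Comput.* 14(2): 396–409, 1985.

[18] M. Sağlam, G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. *FOCS* 2013.

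[19] M. Szegedy, X. Chen. Computing Boolean functions from multiple faulty copies of input bits. *LATIN* 2002, 539–553.
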